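# LIMITS OF SUFFICIENCY OF THE MAXIMUM PRINCIPLE FOR SYSTEMS WITH THREE-POINT BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the conditions $Ax(t_0)+Bx(\tau)+Cx(t_1)=D$, Pontryagin's maximum principle is sufficient if the system is linear in the state and the functional is convex. We prove a converse for autonomous, globally Lipschitz systems in $\mathbb R^n$ whose velocity sets are convex bodies. Suppose the principle is sufficient for all $D$ and all linear functions of the three states. Then the system has the trajectories of a linear one in each of two cases.

- Both $A$ and $C$ are nonsingular, and $\tau$ divides the time interval in an irrational ratio.
- At least one of $A$, $C$ is nonsingular, $n\ge2$, and the velocity sets are smooth with curvature bounded away from zero.

The second case rests on a rigidity theorem: such a smooth system has linear trajectories as soon as its attainability relation is convex for one duration, however long. Examples show that irrationality, the assumptions on dimension and velocity sets, and the intermediate point $\tau$ cannot be dropped.

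**1. Problem statement.** We ask for which systems the maximum principle is a sufficient condition in the problem

$$\dot x=f(x,u),\qquad x(t)\in\mathbb R^n,\quad t\in T=[t_0,t_1],\tag{1.1}$$

$$Ax(t_0)+Bx(\tau)+Cx(t_1)=D,\tag{1.2}$$

$$u(t)\in V,\tag{1.3}$$

$$J=\varphi(x(t_0),x(\tau),x(t_1))\to\min.\tag{1.4}$$

Here $A,B,C$ are $n\times n$ matrices, $V\subset\mathbb R^r$ is compact, controls are measurable, and $\varphi\in C^1$. The point $\tau$ splits $T$ into intervals of positive lengths $\ell_1=\tau-t_0$ and $\ell_2=t_1-\tau$. A prime denotes transposition and $E$ is the unit matrix.

Throughout, $f$ and $f_x$ are continuous on $\mathbb R^n\times V$, $\|f_x\|\le\Lambda$, and the velocity sets $\Gamma(x)=f(x,V)$ are convex and have interior points. We put
$$h(x,p)=\max_{v\in V}\langle p,f(x,v)\rangle .$$

A pair $\{u,x\}$ satisfying (1.1)–(1.3) is an admissible process. We minimize over all such pairs, so unique solvability of (1.1), (1.2) is not required. A process is *extremal* if there are $\lambda\in\mathbb R^n$ and a function $\psi$, absolutely continuous on each side of $\tau$, such that

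$$\dot\psi=-f_x'(x,u)\psi,\qquad \langle\psi,f(x,u)\rangle=h(x,\psi)\quad\text{a.e.},\tag{1.5}$$

$$\psi(t_0)=\varphi_{x(t_0)}+A'\lambda,\quad \psi(\tau+0)-\psi(\tau-0)=\varphi_{x(\tau)}+B'\lambda,\quad \psi(t_1)=-\varphi_{x(t_1)}-C'\lambda.\tag{1.6}$$

These are the conditions of Jabrailov [1] for a functional without integral term; see [2] for more boundary points. By [1, Theorem 2], extremal processes are optimal when $f$ is a linear function of $x$ plus a function of $u$, and the functional is convex. To see whether linearity can be relaxed, we fix $A,B,C,\tau$ and retain only the following part of this conclusion.

**(S)** *For every $D\in\mathbb R^n$ and every linear $\varphi$, each extremal process is optimal.*

We call the system *essentially linear* if $\Gamma(x)=Mx+\Gamma(0)$ for a constant matrix $M$. It then has the same trajectories as $\dot x=Mx+v$, $v\in\Gamma(0)$.

We call the system *regular* if $h$ is of class $C^2$ for $p\ne0$ and, for some constant $\Lambda_1$,

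$$0<\langle h_{pp}(x,p)v,v\rangle\le\Lambda_1\qquad(|p|=|v|=1,\ p\perp v,\ x\in\mathbb R^n).\tag{1.7}$$

For example, let $V$ be the unit ball of $\mathbb R^n$ and $f=f_0(x)+G(x)u$, with $f_0,G$ Lipschitz and of class $C^2$. This system is regular if $G$ and $G^{-1}$ are bounded.

We prove that (S) forces essential linearity in two cases:

- $A$ and $C$ are nonsingular and $\ell_1/\ell_2$ is irrational (Theorem 1);
- the system is regular, $n\ge2$, and $A$ or $C$ is nonsingular (Theorem 3).

The second case covers Cauchy, periodic and antiperiodic conditions, for every $\tau$. Its main ingredient is Theorem 2. Theorem 4 gives nonlinear systems for which the maximum principle is sufficient.

The classical sufficient conditions of Mangasarian and Arrow [3] assume concavity of the Hamiltonian. The invexity conditions of de Oliveira and Silva [4] characterize sufficiency for a given problem, but do not determine the form of its dynamics. The attainable set from a *fixed* initial point can be convex for nonlinear systems [5–7], so no converse can come from that property alone. The closest rigidity result known to us is that of Arapostathis, Jakubczyk, Lee, Marcus and Sontag [8]. It deduces linearizability by a change of state coordinates from that of the sampled system for an *open set* of sampling periods. Theorem 2 concerns attainable sets and uses a single period. In this respect it resembles the Beckman–Quarles theorem [9], which also fails in dimension one.

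**2. Functional increment and the attainability relation.** Let $\varphi$ be convex, let $\{u,x\}$ be extremal, and let $\{\tilde u,x+\Delta x\}$ be admissible. As in [1], convexity, (1.2) and (1.6) give

$$\Delta J\ge-I_1-I_2,\qquad I_1=\langle\psi,\Delta x\rangle\Big|_{t_0}^{\tau-0},\quad I_2=\langle\psi,\Delta x\rangle\Big|_{\tau+0}^{t_1}.\tag{2.1}$$

Suppose the system is essentially linear. The nonnegative function $y\mapsto h(y,\psi(t))-\langle\psi(t),f(y,u(t))\rangle$ vanishes at $y=x(t)$, so $\dot\psi=-M'\psi$. Hence
$$\tfrac{d}{dt}\langle\psi,\Delta x\rangle\le-\langle\psi,M\Delta x\rangle+h(x+\Delta x,\psi)-h(x,\psi)=0 .$$
Thus $I_1,I_2\le0$, and every extremal process of an essentially linear system is optimal for convex $\varphi$.

For the converse, let $R_\ell\subset\mathbb R^{2n}$ be the set of pairs $(x(0),x(\ell))$ over all trajectories of (1.1), (1.3) of duration $\ell$. We call it the *attainability relation* and write $R_\ell(a)=\{b:(a,b)\in R_\ell\}$. Besides the maximum principle with free right end, we use three classical facts.

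- The trajectories are exactly the solutions of $\dot x\in\Gamma(x)$. The set $R_\ell$ is closed, and its sections are compact and Lipschitz in $a$ (Filippov's theorems [10] and Gronwall's inequality).
- The Steiner point of a convex body is an interior point of the body and is Lipschitz in the Hausdorff metric [11].
- An open connected set $O\subset\mathbb R^N$ is convex if, for each $z\in\partial O$, there is $\nu\ne0$ such that $\langle\nu,y-z\rangle\le0$ for all $y\in O$ near $z$ (Tietze's theorem [12]).

Let $f_*(x)$ be the Steiner point of $\Gamma(x)$. Given a control $u$, a point $a$ and $\theta\in[0,1]$, solve
$$\dot x_\theta=(1-\theta)f(x_\theta,u)+\theta f_*(x_\theta),\qquad x_\theta(0)=a .$$
For $\theta>0$, the sets $\Gamma(x_\theta(t))$ contain balls of one fixed radius about $\dot x_\theta(t)$. Since $\Gamma$ is Lipschitz and convex-valued, $x_\theta$ remains a trajectory after any small affine function of $t$ is added. Therefore $(a,x_\theta(\ell))\in\operatorname{int}R_\ell$.

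For $\theta=1$ these pairs form the graph of the flow of $f_*$, which is connected. So all the pairs with $\theta>0$ lie in one component $O$ of $\operatorname{int}R_\ell$. Letting $\theta\to0$ gives $R_\ell=\overline O$. Since the flow is onto, every point of $\mathbb R^n$ is the second coordinate of a point of $O$.

Now assume (S) and $\det A\ne0$, and take $\ell=\ell_2$. Let $(a,b)\in\partial O$; this point also lies in $\partial R_\ell$. Choose $c$ with $(c,a)\in\operatorname{int}R_{\ell_1}$. There is a ball $U$ centred at $(a,b)$ such that

$$\big(c+A^{-1}[B(\hat a-\tilde a)+C(\hat b-\tilde b)],\ \tilde a\big)\in R_{\ell_1}\quad\text{for all }(\hat a,\hat b),(\tilde a,\tilde b)\in U.\tag{2.2}$$

Take points $(a_i,d_i)\notin R_\ell$ converging to $(a,b)$. Let $b_i$ be a point of $R_\ell(a_i)$ nearest to $d_i$; then $b_i\to b$. A trajectory from $a_i$ to $b_i$ on $[\tau,t_1]$ minimizes $|x(t_1)-d_i|^2$. It therefore satisfies (1.5) with
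$$\psi(t_1)=q_i=(d_i-b_i)/|d_i-b_i| .$$
The vectors $p_i=\psi(\tau+0)$ are bounded.

For large $i$, precede this trajectory by one from $c$ to $a_i$, and set $\psi=0$ on $[t_0,\tau)$ and $\lambda=0$. We obtain an extremal process for
$$D=Ac+Ba_i+Cb_i,\qquad \varphi=\langle p_i,x(\tau)\rangle-\langle q_i,x(t_1)\rangle .$$
By (2.2), each $(\tilde a,\tilde b)\in R_\ell\cap U$ equals $(x(\tau),x(t_1))$ for some admissible process with this $D$. Property (S) then gives
$$\langle q_i,\tilde b-b_i\rangle-\langle p_i,\tilde a-a_i\rangle\le0 .$$
Passing to the limit along a subsequence, we obtain the local supporting hyperplane required by Tietze's theorem. So $R_{\ell_2}$ is convex. Reversing time and the sign of $\psi$ interchanges $A$ with $C$ and $\ell_1$ with $\ell_2$.

Finally, let $R_\ell$ be convex for some $\ell>0$. Then
$$w_\ell(x,p)=\max\{\langle p,y\rangle:y\in R_\ell(x)\}$$
is concave in $x$. The sum $w_\ell(x,p)+w_\ell(x,-p)$ is concave and nonnegative on $\mathbb R^n$, hence constant in $x$. Consequently $w_\ell(x,p)=\langle b(p),x\rangle+\sigma(p)$ for some functions $b$ and $\sigma$.

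This expression is sublinear in $p$ for all $x$. Letting $x$ tend to infinity in opposite directions shows that $b$ is linear, say $b(p)=L'p$. Thus $R_\ell(x)=Lx+K$ with $K=R_\ell(0)$. The matrix $L$ is nonsingular, because the set of points that can be steered to a given point in time $\ell$ is bounded. We have obtained the following.

**Lemma 1.** *Assume (S). If $\det A\neq0$, then $R_{\ell_2}$ is convex; if $\det C\ne0$, then $R_{\ell_1}$ is convex. Whenever $R_\ell$ is convex,*

$$R_\ell(x)=Lx+K,\tag{2.3}$$

*where $\det L\ne0$ and $K$ is a compact convex set with interior points.*

**3. Incommensurable intervals.** The operators $(W_\ell\gamma)(x)=\max_{y\in R_\ell(x)}\gamma(y)$ form a semigroup on continuous functions. Call $\ell>0$ *affine* if $W_\ell$ maps the set of affine functions bijectively onto itself. By (2.3), $\ell$ is affine whenever $R_\ell$ is convex.

If $\alpha>\beta$ are both affine, then so is $\alpha-\beta$, since $W_\alpha=W_{\alpha-\beta}W_\beta$. Applied to two affine numbers with irrational ratio, Euclid's algorithm produces affine numbers tending to zero. Along them,
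$$h(x,p)=\lim_{\ell\to0}\frac{w_\ell(x,p)-\langle p,x\rangle}{\ell}$$
is a pointwise limit of affine functions of $x$. So $h$ is affine in $x$. As in Section 2, its coefficient is linear in $p$, which is essential linearity. Together with Lemma 1 and (2.1), this proves our first result.

**Theorem 1.** *Let $A$ and $C$ be nonsingular, and let $\ell_1/\ell_2$ be irrational. Then (S) holds if and only if the system is essentially linear.*

**4. A conservation law for regular systems.** In this section and the next, $n\ge2$, the system is regular, and (2.3) holds for one $\ell>0$. Let $\sigma$ be the support function of $K$, and let $P=L'$. Write $|p\wedge v|$ for the area of the parallelogram on $p,v$, and put
$$e(p,v)=|p\wedge v|^2/|p|^3 .$$
This is the Hessian form of $|p|$. By homogeneity, (1.7) gives $0\le\langle h_{pp}v,v\rangle\le\Lambda_1e(p,v)$. The signs $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

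The system $\dot x=h_p$, $\dot\psi=-h_x$ has a complete $C^1$ flow $\Phi_t$ on $\{\psi\ne0\}$, and this flow conserves $h$. Its solutions project to trajectories. Every solution of (1.1), (1.5) with $\psi\ne0$ is an orbit of $\Phi_t$, because $h(y,p)-\langle p,f(y,u(t))\rangle$ attains its minimum at $(x(t),\psi(t))$.

Fix $x$ and $p\ne0$, and let $\kappa$ maximize $\langle p,\cdot\rangle$ on $K$. A control steering $x$ to $Lx+\kappa$ satisfies (1.5) with $\psi(\ell)=p$. With this control fixed, $\psi(0)$ is the gradient of $\langle p,x(\ell)\rangle$ with respect to the initial point $y$. That function is at most $\langle Pp,y\rangle+\sigma(p)$, with equality at $y=x$. Hence $\psi(0)=Pp$ and
$$\Phi_\ell(x,Pp)=(Lx+\kappa,p).$$
So $\kappa$ is unique, equals $k(p):=\sigma_p(p)$, and is a $C^1$ function of $p$. Conservation of $h$ gives

$$h(Lx+k(p),p)=h(x,Pp).\tag{4.1}$$

We also need a lower bound on $\sigma_{pp}$, a form of the interior sphere property [13]. For small $\delta>0$, put $(y,p_0)=\Phi_{-\delta}(k(p),p)$. Then $y\in R_{\ell-\delta}(0)$, so $R_\delta(y)\subset K$.

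Consider the orbits starting at $y$ with covector near $p_0$. By the variational equations and the inverse function theorem, their values at time $\delta$ can be written as $(X(q),q)$ with $q$ near $p$. Here $X\in C^1$ and
$$X(q)\in K,\qquad X(p)=k(p),\qquad X_q(p)=\delta\big(h_{pp}(k(p),p)+o(1)\big)\quad(\delta\to0).$$

By Euler's identity, the scalar product of $\psi$ with a variation of $x$ is constant along an orbit. Here it is initially zero, so $X_q(q)'q=0$. Thus $\langle q,X(q)\rangle$ has gradient $X(q)$.

The $C^2$ function $\sigma(q)-\langle q,X(q)\rangle$ is nonnegative and vanishes at $p$. Therefore $\sigma_{pp}(p)\ge X_q(p)$, and $\sigma_{pp}(p)$ is positive definite on $p^\perp$. Compactness of the unit sphere completes the proof of the next statement.

**Lemma 2.** *The function $\sigma$ is of class $C^2$ for $p\neq0$, identity (4.1) holds, and $\langle\sigma_{pp}(p)v,v\rangle\asymp e(p,v)$.*

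**5. Rigidity from a single duration.** We show that (4.1) forces $h$ to be affine in $x$. We iterate (4.1) in both directions of time and pass to the limit, in the spirit of the Hopf–Green construction for geodesics without conjugate points [14]. The limits are then compared by the Fourier transform.

Define $k_m$ for $m\in\mathbb Z$ by $k_0=0$ and $k_{m+1}(p)=k_m(p)+L^mk(P^mp)$. Induction on (4.1), in both directions, gives

$$h(y+k_m(p),p)=h(L^{-m}y,P^mp).\tag{5.1}$$

Put $Q_j(p)=L^j\sigma_{pp}(P^jp)P^j$ and $e_j(p,v)=e(P^jp,P^jv)$. The Jacobian matrix of $k_m$ is

$$Dk_m=\sum_{j=0}^{m-1}Q_j\quad(m>0),\qquad Dk_m=-\sum_{j=m}^{-1}Q_j\quad(m<0).\tag{5.2}$$

Uniformly in $j,p,v$ we have $\langle Q_jv,v\rangle\asymp e_j\asymp e_{j+1}$. In particular,

$$e_m(p,v)\lesssim|\langle Dk_m(p)v,v\rangle|\qquad(m\ne0).\tag{5.3}$$

Fix $d\in\mathbb R^n$ and set
$$g(x,p)=h(x+d,p)-h(x,p),\qquad g^p=g(\cdot,p).$$
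Then $|g|\le\Lambda|d||p|$. Our aim is to prove that $g^p$ is constant. We use three estimates.

First, $g(x,p)+\Lambda_1|p|$ is sublinear in $p$ and bounded on the unit sphere uniformly in $x$. Hence

$$\|g^p-g^q\|_\infty\lesssim|p-q|.\tag{5.4}$$

Second, by (5.1) and (1.7), the function $G(p)=g(y+k_m(p),p)$ satisfies

$$|\langle G_{pp}(p)v,v\rangle|\le\Lambda_1e_m(p,v)\qquad\text{for all }y,m.\tag{5.5}$$

Third, differentiation of (5.1) in $y$ gives $|P^mg_x(x,p)|\le2\Lambda|P^mp|$. Let $\Omega(p)$ be the linear span of the gradients $g_x(x,p)$, $x\in\mathbb R^n$. It follows that

$$\sup_{m\in\mathbb Z}|P^m\omega|/|P^mp|<\infty\qquad(p\ne0,\ \omega\in\Omega(p)).\tag{5.6}$$

The subspace $\Omega(p)^\perp$ consists of the directions along which $g^p$ is constant. Let $\operatorname{sp}g^p$ denote the support of the distributional Fourier transform of $g^p$. This set spans $\Omega(p)$. Indeed, constancy along $z$ implies $\operatorname{sp}g^p\subset z^\perp$. Conversely, if $\operatorname{sp}g^p\subset z^\perp$, the restriction of $g^p$ to any line parallel to $z$ is bounded with spectrum in $\{0\}$, hence constant.

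*Step 1. For every $p$, we have $\Omega(p)\subset\Omega(q)$ for all $q$ sufficiently near $p$.*

Otherwise there are $q_i\to p$ and unit vectors
$$z_i\in\Omega(p)\cap\big(\Omega(p)^\perp+\Omega(q_i)^\perp\big).$$
By (5.4), $|g^p(x+sz_i)-g^p(x)|\lesssim|p-q_i|$ for all $x$ and all real $s$. A limit point of the $z_i$ is then a unit vector in both $\Omega(p)$ and $\Omega(p)^\perp$, which is impossible.

By choosing a point where $\dim\Omega(p)$ is largest, we see that every nonempty open set contains a ball on which $\Omega(p)$ is constant.

*Step 2. A convergent series.* Put
$$\mathcal P=\Big\{p:\ \inf_{m\in\mathbb Z}|P^mp|/\|P^m\|>0\Big\}.$$
The infimum is a 1-Lipschitz function of $p$, so $\mathcal P$ is open.

It is also dense. Among the Jordan blocks of $P$ with eigenvalue of maximal modulus, take a largest one. If the last coordinate of $p$ in this block is nonzero, then $|P^mp|\asymp\|P^m\|$ for $m\ge0$. The same argument for $P^{-1}$ treats $m\le0$.

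On compact subsets of $\mathcal P$, uniformly in $m$ and $v$,

$$e_m(p,v)\asymp |P^mp\wedge P^mv|^2/\|P^m\|^3.\tag{5.7}$$

Let $\Sigma(p,v)$ be the sum of the right side over $m\in\mathbb Z$. Its square root is a seminorm in each argument, possibly taking the value $\infty$. Hence
$$\Omega_*=\{v:\ \Sigma(p,v)<\infty\text{ for all }p\}$$
is a subspace. Expansion in bases shows that, for $v\in\Omega_*$, the series $\sum_me_m(p,v)$ converges uniformly on compact subsets of $\mathcal P$. We claim that

$$\Omega(p)\subset\Omega_*\qquad\text{for all }p.\tag{5.8}$$

Let $U\subset\mathcal P$ be an open ball on which $\Omega(p)=\Omega$ is constant. Suppose that $\Sigma(p,v)=\infty$ for some $p\in U$ and $v\in\Omega$. Let $m$ tend to $+\infty$ or $-\infty$, whichever is a direction of divergence. The product $P^m(p+sv)\wedge P^mv$ does not depend on $s$. So (5.2) and (5.7) give, for every small $\varepsilon>0$,
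$$|\langle v,k_m(p+\varepsilon v)-k_m(p-\varepsilon v)\rangle|\to\infty .$$

Choose a basis $\{\omega_i\}$ of $\Omega$ in $\operatorname{sp}g^p$, and choose $\eta>0$ with $\eta|\omega_i|<2\pi$ for all $i$. Let $\Pi$ be the orthogonal projection onto $\Omega$. By continuity in $\varepsilon$, there are $\varepsilon_m\to0$ for which the vectors
$$z_m^\pm=\Pi\big(k_m(p\pm\varepsilon_mv)-k_m(p)\big)$$
satisfy $\max(|z_m^+|,|z_m^-|)=\eta$. Along a subsequence, $z_m^\pm\to z^\pm\in\Omega$.

Apply (5.5) with $y=x-k_m(p)$, and then (5.3). Since $g^q$ is constant along $\Omega^\perp$ for $q\in U$, we get
$$\begin{aligned}
&|g(x+z_m^+,p+\varepsilon_mv)-2g(x,p)+g(x+z_m^-,p-\varepsilon_mv)|\\
&\qquad\le\Lambda_1\varepsilon_m\int_{-\varepsilon_m}^{\varepsilon_m}e_m(p+sv,v)\,ds\ \lesssim\ \varepsilon_m|\langle v,z_m^+-z_m^-\rangle|\to0 .
\end{aligned}$$
Thus $g^p(x+z^+)+g^p(x+z^-)=2g^p(x)$ for all $x$. On $\operatorname{sp}g^p$ this implies
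$$\exp(i\langle\xi,z^+\rangle)+\exp(i\langle\xi,z^-\rangle)=2 .$$
Hence $\langle\omega_i,z^\pm\rangle\in2\pi\mathbb Z$, and the choice of $\eta$ forces $z^\pm=0$. This contradicts $\max(|z^+|,|z^-|)=\eta$.

So for each $v\in\Omega$, the subspace $\{p:\Sigma(p,v)<\infty\}$ contains $U$ and is the whole space. That is, $\Omega\subset\Omega_*$. Such balls $U$ have dense union, and Step 1 now gives (5.8).

*Step 3. If $p\in\mathcal P$, then $\operatorname{sp}g^p\subset\mathbb Rp$.*

Suppose $\omega\in\operatorname{sp}g^p$ is not a multiple of $p$. By (5.8), $\omega\in\Omega_*$. Let $I$ be the component of $\{s:p+s\omega\in\mathcal P\}$ containing $0$, and let $\Pi_*$ be the orthogonal projection onto $\Omega_*$.

For $w\in\Omega_*$, the Cauchy–Schwarz inequality gives $|\langle Q_j(q)\omega,w\rangle|\lesssim e_j(q,\omega)+e_j(q,w)$. Therefore the limits
$$z_\pm(s)=\lim_{m\to\pm\infty}\Pi_*\big(k_m(p+s\omega)-k_m(p)\big)$$
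exist locally uniformly on $I$. Put $z(s)=z_+(s)-z_-(s)$. The function

$$\theta(s)=\langle\omega,z(s)\rangle=\sum_{j\in\mathbb Z}\int_0^s\langle Q_j(p+t\omega)\omega,\omega\rangle\,dt\tag{5.9}$$

is continuous and strictly increasing, with $\theta(0)=0$.

By (5.5), the second derivative of
$$s\mapsto g\big(x+k_m(p+s\omega)-k_m(p),\ p+s\omega\big)$$
tends to zero locally uniformly on $I$ as $m\to\pm\infty$. By (5.8), we may insert $\Pi_*$ in front of the increment of $k_m$. The two limits are therefore affine in $s$:

$$g(x+z_\pm(s),p+s\omega)=a(x)+s\,b_\pm(x),\qquad s\in I.\tag{5.10}$$

Here $a=g^p$, and $b_\pm$ are bounded and continuous. Taking Fourier transforms in $x$, we obtain

$$\hat a+s\hat b_+=\exp(i\langle\xi,z(s)\rangle)\,(\hat a+s\hat b_-),\qquad s\in I.\tag{5.11}$$

We first show that $I=\mathbb R$. Suppose $s_*$ is a finite endpoint of $I$. Then $q=p+s_*\omega$ is nonzero and lies outside $\mathcal P$. If $\omega$ belonged to $\operatorname{sp}g^q$, then (5.6) would give
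$$|P^mp|\le|P^mq|+|s_*||P^m\omega|\lesssim|P^mq|,$$
and $q$ would lie in $\mathcal P$. Hence $\omega\notin\operatorname{sp}g^q$.

Choose a Schwartz function $\rho$ with $\hat\rho=1$ near $\omega$ and $\rho*g^q=0$. By (5.10) and (5.4),
$$\|\rho*(a+sb_\pm)\|_\infty=\|\rho*g^{p+s\omega}\|_\infty\lesssim|s-s_*| .$$
Letting $s\to s_*$ gives $\hat b_\pm=-\hat a/s_*$ near $\omega$. Near $\omega$, equation (5.11) becomes
$$(1-s/s_*)\big(1-\exp(i\langle\xi,z(s)\rangle)\big)\,\hat a=0 .$$
For small $s\ne0$ we have $0<|\theta(s)|<2\pi$, so the smooth factor is nonzero at $\xi=\omega$. Then $\hat a$ vanishes near $\omega$, contrary to $\omega\in\operatorname{sp}a$. Thus $I=\mathbb R$.

The integral over $\mathbb R$ of the $j$-th integrand in (5.9) is the total increase of the derivative of the convex function $s\mapsto\sigma(P^j(p+s\omega))$. It equals
$$\sigma(P^j\omega)+\sigma(-P^j\omega)\gtrsim|P^j\omega|,$$
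since $K$ has interior points. A nonzero vector cannot tend to zero under the iterates of both $P$ and $P^{-1}$. So $\sum_{j\in\mathbb Z}|P^j\omega|=\infty$, and the range of $\theta$ is an unbounded interval.

We can therefore choose $s_1\ne0$ with $\exp(i\theta(s_1))=1$, and $s_2\ne s_3$ with $\exp(i\theta(s_2))=\exp(i\theta(s_3))=-1$. At these three values, (5.11) is a homogeneous linear system for $(\hat a,\hat b_+,\hat b_-)$ with coefficients smooth in $\xi$. Its determinant at $\xi=\omega$ is
$$\begin{vmatrix}0&s_1&-s_1\\2&s_2&s_2\\2&s_3&s_3\end{vmatrix}=4s_1(s_2-s_3)\ne0 .$$
Again $\hat a$ vanishes near $\omega$. This contradiction completes Step 3.

By Steps 1 and 3, for any $p$ we have $\Omega(p)\subset\Omega(q)\subset\mathbb Rq$ for all $q\in\mathcal P$ near $p$. Since $n\ge2$ and $\mathcal P$ is dense, two such vectors $q$ can be chosen linearly independent. Hence $\Omega(p)=\{0\}$.

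So $h(x+d,p)-h(x,p)$ is independent of $x$ for every $d$, and $h$ is affine in $x$. As in Section 3, the system is essentially linear. Conversely, all the relations $R_\ell$ of an essentially linear system are convex. This establishes the rigidity theorem.

**Theorem 2.** *Let $n\ge2$ and let the system be regular. Its attainability relation $R_\ell$ is convex for some $\ell>0$ if and only if the system is essentially linear.*

No smallness of $\ell$ or of the nonlinearity is assumed, and nothing is assumed about the spectrum of $L$. Lemma 1 and (2.1) now give the converse to the sufficiency theorem of [1].

**Theorem 3.** *Let $n\ge2$, let the system be regular, and let at least one of $A,C$ be nonsingular. For any $B$ and any $\tau\in(t_0,t_1)$, the following are equivalent:*

1. *property (S) holds;*
2. *every extremal process is optimal, for all $D$ and all convex $\varphi\in C^1$;*
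3. *the system is essentially linear.*

**6. Nonlinear systems for which the maximum principle is sufficient.** We give two analytic systems. Neither is essentially linear, because the size of $\Gamma(x)$ varies with $x$. In both, $f_x=O(\varepsilon)$. If $\det(A+B+C)\ne0$ and $\varepsilon$ is small, the contraction principle gives unique solvability of (1.1), (1.2) for each control, as assumed in [1].

The first system, with $\ell>0$ and $0<\varepsilon<1$, is

$$\dot x_i=c(x_i)u_i,\qquad |u_i|\le1,\qquad c(s)=\frac1{\ell(1+\varepsilon\cos2\pi s)},\qquad i=1,\dots,n.\tag{6.1}$$

Since $\int_s^{s+1}dy/c(y)=\ell$, each coordinate moves by at most $m$ in time $m\ell$, for every positive integer $m$. Along a solution of (1.5), the product $\psi_ic(x_i)$ is constant. If it is nonzero, then $u_i=\operatorname{sign}\psi_i$. On an interval of length $m\ell$, the coordinate $x_i$ then moves by exactly $m\operatorname{sign}\psi_i$, and $\psi_i$ has the same value at both ends.

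It follows that $I_j\le0$ in (2.1) whenever $\ell_j$ is an integer multiple of $\ell$. Under the condition $x(t_0)=D$, we have $I_1\le0$ for any $\ell_1$, because $x_i(\tau)$ is extreme in the direction of $\psi_i(\tau-0)$.

The second system, with $n\ge2$ and $\omega\neq0$, is

$$\dot x=(1+\varepsilon\sin\langle\omega,x\rangle)\,u,\qquad|u|\le1.\tag{6.2}$$

It is regular for $0<\varepsilon<1$. We use a perturbation argument of the kind familiar from [5–7]. Fix the initial point and a duration not exceeding $t_1-t_0$. The variational equations show that the map from the initial to the final value of $\psi$ has derivative $E+O(\varepsilon)$, uniformly in these data. For small $\varepsilon$ this map is injective.

Hence at most one solution of (1.1), (1.5) has a given initial point and a given final covector $q\ne0$. A trajectory maximizing $\langle q,x\rangle$ at the final time exists and is such a solution. So every solution of (1.1), (1.5) is a maximizer of this kind. In particular, $I_1+I_2\le0$ if $x(t_0)=D$ and $\psi$ has no jump at $\tau$.

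Suppose next that $A'\mu=C'\mu=0$ and $B'\mu=\omega$ for some $\mu$. Then $\Delta x(\tau)\perp\omega$. System (6.2) is invariant under translations orthogonal to $\omega$, so we may translate the competing trajectory by $-\Delta x(\tau)$. This gives
$$\langle\psi(t_1),\Delta x(t_1)-\Delta x(\tau)\rangle\le0 .$$
Since $\dot\psi$ is parallel to $\omega$, the left side equals $I_2$. Reversal of time gives $I_1\le0$. We collect these conclusions.

**Theorem 4.** *In each of the following cases there is an analytic system, not essentially linear, whose extremal processes are optimal for all $D$ and all convex $\varphi\in C^1$ of the stated kind.*

*(a) The ratio $\ell_1/\ell_2$ is rational, and $n$, $A,B,C$, $\varphi$ are arbitrary. The velocity sets are boxes.*

*(b) $A=E$, $B=C=0$, and $n$, $\tau$, $\varphi$ are arbitrary. The velocity sets are boxes.*

*(c) $A=E$, $B=C=0$, $n\geq2$, and $\varphi$ does not depend on $x(\tau)$. The system is regular.*

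*(d) $A'\mu=C'\mu=0\ne B'\mu$ for some $\mu$, $n\ge2$, and $\varphi$ is arbitrary. The system is regular.*

Parts (a) and (b) show that Theorem 1 needs irrationality, and that one nonsingular matrix does not suffice there. They also show that Theorem 3 fails without regularity, and fails for $n=1$, where (1.7) is vacuous. Part (c) shows that the dependence of $\varphi$ on the intermediate state is essential. Part (d), with $A=C=0$ and $B=E$, shows that nonsingularity of $B$ cannot replace that of $A$ or $C$.

Autonomy is essential as well. A time-dependent change of variables equal to the identity at $t_0,\tau,t_1$ preserves (S) but may destroy linearity. We have not classified the boundary conditions in which $A$ and $C$ are both singular and (d) does not apply.
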